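# On the minimax optimality of fully distribution-free rank tests of vector independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of an independence test based on center-outward ranks and signs does not depend on the marginal distributions. Its power does, and has so far been studied asymptotically and for fixed marginals. We determine what such tests can detect in finite samples, uniformly over all absolutely continuous marginals. For vectors of dimensions $d_1\ge d_2$ and dependence of strength $\rho$ at length scale $h$, the best rank test needs a sample size of exact order
$$h^{-(d_1+d_2)/2}\rho^{-2}+h^{-d_1}.$$
(For $(d_1,d_2)=(2,1)$, necessity of the second term remains open.) Every test needs the first term, even when the marginals are known. In equal dimensions, therefore, center-outward rank tests are minimax optimal. In unequal dimensions they are optimal exactly when $\rho^4\lesssim h^{d_1-d_2}$. The bound is attained by an explicit, fully distribution-free and universally consistent test, which adapts to unknown $h$ at the cost of an iterated logarithm. We also obtain minimax rates over Hölder classes. The main theorem requires no moments, no density bounds and no regularity of transport maps.

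## 1 Introduction

Replacing observations by their ranks removes the marginal distributions from the null hypothesis of independence. It also discards information. This paper measures how much is lost when the observations are vectors and the ranks are defined by optimal transport.

### 1.1 Rank tests of vector independence

Center-outward ranks and signs were introduced by Chernozhukov et al. (2017) and Hallin et al. (2021). Shi, Drton and Han (2022) and Deb and Sen (2023) used optimal transport ranks to construct consistent, distribution-free tests of independence. Shi, Hallin, Drton and Han (2022), henceforth SHDH, placed these tests in a general class of rank-based generalized symmetric covariances. They listed statistical efficiency among five properties that such a test should have, and proved nontrivial power at distance $n^{-1/2}$ along a fixed quadratic mean differentiable path. Pitman efficiencies were later obtained by Deb, Bhattacharya and Sen (2021) and Shi, Drton, Hallin and Han (2025). Ghosh et al. (2026) describe a loss of power in two-sample problems of growing dimension.

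To our knowledge, none of this work gives a sample size at which a center-outward rank test has power against a whole nonparametric class. Nor does it give any power guarantee that is uniform in the marginals, although such uniformity under the null is the reason for using ranks.

### 1.2 Minimax testing of independence

For tests that use the observations themselves, the minimax theory is well developed. The separation rate at smoothness $s$ is $n^{-2s/(4s+d_1+d_2)}$; see Ingster (1989), Berrett, Kontoyiannis and Samworth (2021), Albert et al. (2022), and Kim, Balakrishnan and Wasserman (2022). The multivariate results assume bounded densities. Diakonikolas and Kane (2016) solved the discrete problem with arbitrary marginals.

These results cannot be transferred to ranks by the Hájek representation of SHDH, for three reasons:

1. Alternatives at the minimax boundary are not contiguous to the null.
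2. Optimal tests use contingency tables that may have far more than $n$ cells. Misplacing a small fraction of the observations can then change the statistic by much more than the signal.
3. For general marginals the transport maps may be discontinuous, and each rank depends on the entire sample.

### 1.3 Contribution of this paper

Theorem 4.1 bounds the finite-sample power of an explicit rank test, uniformly over the marginals. Theorem 4.2 constructs strong dependence at length scale $n^{-1/d_1}$ that no center-outward rank test can detect. Together with a classical lower bound, they give the exact sample complexity of rank tests and a necessary and sufficient condition for their optimality (Theorem 4.3). Theorem 4.4 treats Hölder classes. It shows, for example, that rank tests are minimax optimal in total variation against Lipschitz density ratios whenever $d_1-d_2\le2$.

The upper bound never compares empirical ranks with population ranks. It rests on two other facts. The first is deterministic: in every data set, observations with nearby ranks are close on average. The second is an identity obtained by exchanging the second components of two observations. This exchange preserves both transport problems, and it turns a sparse table of $n$ observed pairs into a weighted table of $n(n-1)$ mismatched pairs.

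**Outline of the paper.** Section 2 recalls center-outward ranks and states the deterministic lemma. Section 3 defines the test, and Section 4 contains the main results. All proofs are in the appendix.

**Notation.** We observe independent copies $(X_a,Y_a)$, $1\le a\le n$, of $(X,Y)\sim P$ on $\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $d_1\ge d_2\ge1$. Put $D=d_1+d_2$. The marginals $P_1,P_2$ are always absolutely continuous. We write $P_0=P_1\otimes P_2$, and $\|\cdot\|_1,\|\cdot\|_2$ are the norms of $L^1(P_0)$ and $L^2(P_0)$. The closed unit ball of $\mathbb R^d$ is $B_d$, and $(n)_4=n(n-1)(n-2)(n-3)$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the dimensions and on the fixed parameters $K,\alpha,\beta,\kappa,s,L$ below. They never depend on $n$, $P$, $\rho$ or $h$.

## 2 Center-outward ranks and signs

For $d\ge2$, write $n=n_Rn_S+n_0$ with $0\le n_0<\min(n_R,n_S)$, and choose unit vectors $\theta_1,\dots,\theta_{n_S}$. The grid consists of the *regular* points $i\theta_l/(n_R+1)$, for $1\le i\le n_R$ and $1\le l\le n_S$, together with $n_0$ points that lie on distinct rays and are closer to the origin. For $d=1$, any $n$ distinct points will do. We assume throughout that the radial and angular meshes are comparable.

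**Assumption 2.1.** There is a constant $K$ such that, for each grid of dimension $d\ge2$:

- $K^{-1}\le n_R\,n^{-1/d}\le K$;
- the $\theta_l$ are at mutual distance at least $K^{-1}n^{-1/d}$;
- every unit vector is within $Kn^{-1/d}$ of some $\theta_l$.

Given $x_1,\dots,x_n\in\mathbb R^d$, let $u_1,\dots,u_n$ be the arrangement of the grid that minimizes $\sum_a\|x_a-u_a\|^2$, or equivalently maximizes $\sum_ax_a^\top u_a$. The length and direction of $u_a$ give the center-outward rank and sign of $x_a$. We simply call $u_a$ the *rank* of $x_a$.

For a sample from an absolutely continuous law, the arrangement is almost surely unique and uniformly distributed. It is unchanged by shifts and positive rescalings of the data. A *rank test* is a possibly randomized function of the ranks of the $X_a$ and of the $Y_a$.

**Lemma 2.1 (Locality).** For every $t\in[n^{-1/d},1]$, the grid has a partition into cells with the following properties, where $c,C$ depend only on $d$ and $K$.

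(i) Each cell has between $cnt^d$ and $Cnt^d$ points.

(ii) Let $x_1,\dots,x_n$ be arbitrary, and let $A(a)$ be the cell containing the rank of $x_a$. There are points $z_A\in B_d$, one for each cell, and points $\tilde x_a$, with $\tilde x_a=x_a$ if $\|x_a\|\le1$ and $\|\tilde x_a\|=1$ otherwise, such that
$$\frac1n\sum_{a=1}^n\|\tilde x_a-z_{A(a)}\|\le Ct .$$

The partition does not depend on the data. The proof uses the fact that the subdifferential of a Lipschitz convex function has small oscillation on average. Carlier, Delalande and Mérigot (2025) prove estimates of this kind for Lebesgue measure. Here the average is taken over a grid whose limiting density is unbounded at the origin.

## 3 Multiscale rank-based covariances

Let $t=2^{-j}$, where $j\ge1$ and $t\ge n^{-1/d_1}$. We call such $j$ *admissible*. Partition both grids as in Lemma 2.1, and consider the Euclidean space with one coordinate for each pair of cells. Let $e_{ab}$ be the basis vector indexed by the cell of the rank of $X_a$ and the cell of the rank of $Y_b$. Write $\operatorname{avg}$ for the average over distinct indices $a,b,a',b'$.

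**Definition 3.1.** The rank-based covariance at scale $j$ is
$$W_j=\operatorname{avg}\,\langle e_{aa}-e_{ab},\,e_{a'a'}-e_{a'b'}\rangle .$$

In the terminology of SHDH, $W_j$ is a rank-based sample generalized symmetric covariance of order four. Its kernels equal $1/2$ when their first two arguments share a cell, and $0$ otherwise. It is also the discrete statistic of Berrett, Kontoyiannis and Samworth (2021), applied to the contingency table of rank cells. For univariate ranks, combining partitions of several sizes is a familiar idea; see Heller et al. (2016).

Let $Q_j(\gamma)$ be the exact $(1-\gamma)$-quantile of $W_j$ under independence. For a level $\alpha\in(0,1)$ and an integer $j_0\ge1$, let $\mathsf T_{j_0}$ be the test that rejects if
$$W_j>Q_j\Big(\frac{\alpha}{4(1+|j-j_0|)^2}\Big)\quad\text{for some admissible }j .$$
The integer $j_0$ is a prior guess of the scale. The test $\mathsf T_1$ needs no such guess.

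**Proposition 3.1.** (i) Under independence, the joint law of the $W_j$ does not depend on $P_1,P_2$. The test $\mathsf T_{j_0}$ has level $\alpha$ and is invariant under shifts and positive rescalings of either vector.

(ii) For $n\ge12$ and $r\ge1$, we have $Q_j(e^{-r})\le C(rt^{D/2}/n+r^2/n^2)$.

## 4 Minimax power of rank-based tests of independence

### 4.1 Finite-sample power

Let $\mathcal F_h$ be the set of $h^{-1}$-Lipschitz functions $f:\mathbb R^D\to[-1,1]$ that vanish outside $B_{d_1}\times B_{d_2}$. Define
$$\delta_h(P)=\max_{f\in\mathcal F_h}\int f\,\mathrm d(P-P_0),\qquad \chi(P)=\Big\|\frac{\mathrm dP}{\mathrm dP_0}-1\Big\|_2 ,$$
with $\chi(P)=\infty$ if the density does not exist. Thus $\chi^2$ is Pearson's mean square contingency, and $\delta_h\le\chi$ measures the dependence visible at resolution $h$. By invariance, the unit balls can be replaced by any two balls, with distances measured relative to their radii. The test need not know these balls.

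**Proposition 4.1 (Universal consistency).** Let $\beta\in(0,1)$ and $\rho,h\in(0,1]$. If $\delta_h(P)\ge\rho$ and $n\ge C(h\rho)^{-D}\rho^{-2}$, then $\mathsf T_1$ has power at least $1-\beta$. In particular, $\mathsf T_1$ is consistent against every dependent $P$.

For a sharp bound, we ask that the visible dependence be a fixed fraction of the total.

**Definition 4.1.** Fix $\kappa\ge2$, and let
$$\mathcal A(\rho,h)=\{P:\ \delta_h(P)\ge\rho,\ \ \chi(P)\le\kappa\,\delta_h(P)\}.$$

The marginals may have heavy tails, unbounded densities or disconnected supports. The ratio $\mathrm dP/\mathrm dP_0$ may vanish or be unbounded. After rescaling, every dependent $P$ with $\chi(P)<\infty$ belongs to such a class for some $\kappa,\rho,h$. Put
$$n_*=h^{-D/2}\rho^{-2},\qquad \ell(j_0,h)=\log\big(2+|j_0-\log_2(1/h)|\big).$$

**Theorem 4.1 (Power uniformly over marginals).** Let $\beta\in(0,1)$. There is a constant $C$ such that, for all $\rho,h\in(0,1]$ and $j_0\ge1$, the test $\mathsf T_{j_0}$ has power at least $1-\beta$ against every $P\in\mathcal A(\rho,h)$ whenever
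$$n\ge C\{\ell(j_0,h)\,n_*+h^{-d_1}\}.$$

If $h$ is known, one can choose $j_0$ so that $\ell(j_0,h)$ is bounded. For $\mathsf T_1$ this factor is of order $\log\log(1/h)$ as $h\to0$. For fixed $h$ we obtain the detection rate $n^{-1/2}$ found by SHDH, now in finite samples and uniformly over marginals and directions of departure.

### 4.2 Lower bounds

The term $h^{-d_1}$ does not involve $\rho$. It reflects a limit on the resolution of the ranks themselves.

**Theorem 4.2 (Resolution limit).** Let $d_1\ge3$ and let $n$ be sufficiently large. If $\rho\le1/2$ and $h\le cn^{-1/d_1}$, there is a $P\in\mathcal A(\rho,h)$ against which every level-$\alpha$ rank test has power at most
$$\alpha+\exp(-cn^{1/d_1}/\log n).$$
This remains true if the test is also given $Y_1,\dots,Y_n$.

The proof uses the rays of the grid and an irregular marginal. Part (ii) below shows that a loss persists for every grid and for uniform marginals. Part (i) is the classical bound of Ingster.

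**Proposition 4.2.** Let $\gamma>0$, $\rho\le1/4$ and $h\le h_0$, where $h_0$ depends only on the dimensions. There is a finite subfamily of $\mathcal A(\rho,h)$, with marginals uniform on fixed cubes, on which the minimum power of a level-$\alpha$ test is at most $\alpha+\gamma$ in each of the following cases:

(i) $n\le c_\gamma n_*$, and the test is arbitrary;

(ii) $n\le c_\gamma n_*^{2/3}h^{-d_1/3}$, and the test uses the $X_a$ only through their optimal assignment to some fixed set of $n$ distinct points.

When the marginals are known, a sample size of order $n_*$ suffices for unrestricted tests; see Section A.3.6.

### 4.3 Sample complexity

Fix $\alpha+\beta<1$ and a class of alternatives. Let $n_{\rm all}$ be the least integer such that, for all $n\ge n_{\rm all}$, some level-$\alpha$ test has power at least $1-\beta$ on the class. Define $n_{\rm rank}$ in the same way for rank tests.

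**Theorem 4.3.** Suppose $(d_1,d_2)\ne(2,1)$. For the class $\mathcal A(\rho,h)$ with $\rho\le1/4$ and $h\le h_0$,
$$n_{\rm rank}\asymp n_*+h^{-d_1},\qquad n_*\lesssim n_{\rm all}\lesssim n_*+n_*^{2/3}h^{-d_1/3}.$$
Hence $n_{\rm rank}/n_{\rm all}$ stays bounded if and only if $\rho^4/h^{d_1-d_2}$ stays bounded. In particular, rank tests are always minimax optimal when $d_1=d_2$.

For $(d_1,d_2)=(2,1)$, the only missing bound is $n_{\rm rank}\gtrsim h^{-2}$.

### 4.4 Hölder alternatives

For Hölder alternatives, no comparison between $\chi$ and $\delta_h$ is needed. Fix $s\in(0,1]$ and $L>0$. Let $\mathcal H(\rho)$ consist of all $P$ whose marginals are supported in $\frac12B_{d_1}$ and $\frac12B_{d_2}$, and whose density $q=\mathrm dP/\mathrm dP_0$ satisfies
$$|q(z)-q(z')|\le L\|z-z'\|^s\ \text{ on the support of }P_0,\qquad\|q-1\|_1\ge\rho .$$

**Theorem 4.4.** For all sufficiently small $\rho$, the following hold for $\mathcal H(\rho)$.

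(i) The test $\mathsf T_{j_0}$ has power at least $1-\beta$ whenever
$$n\ge C\big\{\ell(j_0,\rho^{1/s})\,\rho^{-2-D/(2s)}+\rho^{-(d_1+(2s-1)_+)/s}\big\}.$$

(ii) We have $n_{\rm all}\gtrsim\rho^{-2-D/(2s)}$. If $d_1\ge3$, then also $n_{\rm rank}\gtrsim\rho^{-d_1/s}$.

(iii) If $d_1-d_2\le\min(4s,2)$, then $n_{\rm rank}\asymp n_{\rm all}$. If $d_1-d_2>4s$ and $d_1\ge3$, then $n_{\rm rank}/n_{\rm all}\to\infty$ as $\rho\to0$.

In the first case of (iii), rank tests attain the minimax separation rate $n^{-2s/(4s+D)}$. The single test $\mathsf T_1$ attains it for every such $s$, with $n$ replaced by $n/\log\log n$.

**Remark 4.1.** Theorem 4.1 also covers smoothness $s>1$ when the dependence is not concentrated on a small set. Keep the support condition, and suppose that $q$ has bounded $C^s$ norm on $\mathbb R^D$ and that $\sup|q-1|\le\kappa\chi$. By interpolation, $q$ has Lipschitz constant $O(\chi^{1-1/s})$. Cutting off $(q-1)/(\kappa\chi)$ then shows that $P\in\mathcal A(\chi/\kappa,c\chi^{1/s})$. The resulting separation rate is $n^{-2s/(4s+D)}+n^{-s/d_1}$.

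## 5 Conclusion

Center-outward ranks admit power guarantees that, like their size guarantees, hold uniformly over the marginals. On the classes $\mathcal A(\rho,h)$, they cost only a constant factor in sample size, provided the sample is large enough for both grids to resolve the scale $h$.

We have not settled the resolution limit for $d_1=2$, or the Hölder cases with $2<d_1-d_2\le4s$. The exact complexity for grids without rays is also open. Our constants are not optimized.

## A Proofs

### A.1 Proof of Lemma 2.1

**Step I: a Lipschitz potential.** By linear programming duality, there is a finite convex function $\varphi$ with $u_a\in\partial\varphi(x_a)$ for all $a$. Put
$$\psi(u)=\max_{x\in B_d}\{u^\top x-\varphi(x)\}.$$
This function is convex and 1-Lipschitz, and every maximizer belongs to $\partial\psi(u)$.

The concave function $x\mapsto u_a^\top x-\varphi(x)$ has a global maximum at $x_a$. If $x_a\in B_d$, let $\tilde x_a=x_a$. Otherwise, start from a maximizer over $B_d$ and move towards $x_a$ until reaching the unit sphere, at a point $\tilde x_a$. The function does not decrease along this segment. In both cases $\tilde x_a\in\partial\psi(u_a)$.

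If $d=1$, then $\tilde x_a$ is nondecreasing in $u_a$. Blocks of between $\lceil nt\rceil$ and $2\lceil nt\rceil$ consecutive grid points then prove the lemma. From now on let $d\ge2$.

**Step II: the partition.** By Assumption 2.1, the number of directions within distance $w$ of a given $\theta_l$ is at least $cn_Sw^{d-1}$ if $w\le1$, and at most $Cn_Sw^{d-1}$ if $w\ge n^{-1/d}$.

On the regular grid points, use the metric
$$\mathsf d(u,u')=\big\|\,u/\|u\|^{1/2}-u'/\|u'\|^{1/2}\big\|.$$
Choose a maximal set of centers at mutual distance greater than $2t$, and assign each regular point to a nearest center. Each resulting class lies within distance $2t$ of its center and contains all regular points within distance $t$ of it.

Let $r\theta$ be a center and put $y=\max(\sqrt r,t)$. Its class contains every regular point $r'\theta'$ with $|\sqrt{r'}-\sqrt r|\le t/2$ and $\|\theta'-\theta\|\le t/(2y)$. The first condition defines a subinterval of $[0,1]$ of length at least $ty/4$ that contains the grid radius $r$. It therefore contains at least $cn_Rty$ grid radii. The second condition admits at least $cn_S(t/y)^{d-1}$ directions. So the class has at least $cnt^dy^{2-d}\ge cnt^d$ points.

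Add the $n_0$ remaining points to any class. Split each class into cells having between $M$ and $2M$ points, where $M=\lceil cnt^d\rceil$. This proves (i).

For a cell $A$, let $z_A=\tilde x_b$, where $u_b$ is the center of the class containing $A$. If $u$ is regular, $r=\|u\|\ge t^2$, and $u_0$ is its center, then
$$\|u-u_0\|\le(\|u\|^{1/2}+\|u_0\|^{1/2})\,\mathsf d(u,u_0)\le8t\sqrt r=:b_r .$$

**Step III: oscillation.** Let $\Delta\psi$ be the distributional Laplacian of $\psi$, which is a nonnegative measure. For closed balls, the divergence theorem and right-continuity give
$$\Delta\psi(B(u,r))=r^{d-1}\int_{S^{d-1}}\partial_r^+\psi(u+r\theta)\,\mathrm d\theta .$$
We claim that
$$\operatorname{diam}\partial\psi(B(u,b))\le Cb^{1-d}\,\Delta\psi(B(u,3b)).\tag{A.1}$$
To see this, subtract an affine function so that $\psi\ge0=\psi(u)$. Subgradients on $B(u,b)$ then have norm at most $b^{-1}\sup_{B(u,2b)}\psi$. By Jensen's inequality, this supremum is at most $C$ times the mean of $\psi$ over $B(u,3b)$. Finally, $\psi(u+r\theta)\le3b\,\partial_r^+\psi(u+3b\theta)$ for $r\le3b$. This proves (A.1).

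Put $\mu(r)=r^{1-d}\Delta\psi(B(0,r))$ for $r>0$, and $\mu(r)=0$ otherwise. By convexity and the Lipschitz bound, $\mu$ is nondecreasing and bounded by $C$.

Fix a grid radius $r\ge(64t)^2$, so that $4b_r\le r/2$. The balls $B(r\theta_l,3b_r)$ lie in the shell $r-4b_r<\|u\|\le r+4b_r$ and overlap at most $Cn_S(b_r/r)^{d-1}$ times. The shell has $\Delta\psi$-measure at most
$$Cr^{d-1}\{\mu(r+4b_r)-\mu(r-4b_r)+b_r/r\}.$$
Hence (A.1) gives
$$\frac1{n_S}\sum_{a:\|u_a\|=r}\|\tilde x_a-z_{A(a)}\|\le C\{\mu(r+32t)-\mu(r-32t)+t/\sqrt r\}.$$
The average of the right side over all grid radii is at most $C(t+1/n_R)\le Ct$.

The points not yet counted are those with $r<(64t)^2$ and the $n_0$ nonregular points. They form a fraction at most $Ct$ of the grid, and each contributes at most 2. This proves (ii). ∎

### A.2 Proof of Proposition 3.1

Under independence the two rank vectors are independent and uniform. Also, $\sum_j(1+|j-j_0|)^{-2}\le4$. Together with the invariance of ranks, this proves (i).

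From now on put $p=t^D$ and $m=\lfloor n/2\rfloor$. Call $\{2i-1,2i\}$ the $i$th pair. For a vector-valued array $\xi_{ab}$, let $\Xi_i=\xi_{2i-1,2i}+\xi_{2i,2i-1}$. Then $\operatorname{avg}\langle\xi_{ab},\xi_{a'b'}\rangle$ is the average, over all orderings of the sample, of
$$\frac1{4m(m-1)}\sum_{i\ne l}\langle\Xi_i,\Xi_l\rangle.\tag{A.2}$$
This is Hoeffding's representation of a U-statistic.

Let $\mathcal G$ be generated by all the $X_a$, the unordered sets $\{Y_{2i-1},Y_{2i}\}$, and $Y_n$ if $n$ is odd. The cell attached to each observed value is $\mathcal G$-measurable. Given $\mathcal G$, the orders of the $Y$-values within the pairs are independent. Under the null, this conditioning is the one behind the wild bootstrap of Schrab et al. (2022).

Take $\xi_{ab}=e_{aa}-e_{ab}$ and assume independence. Exchanging the $Y$-values in pair $i$ changes the sign of $\Xi_i$. So, given $\mathcal G$, the sum in (A.2) is a Rademacher chaos of order two.

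Let $\Gamma_1$ be the graph on the $m$ pairs that joins two pairs when they meet a common $X$-cell. Define $\Gamma_2$ in the same way for $Y$. We have $|\langle\Xi_i,\Xi_l\rangle|\le4$, and this product vanishes unless $il$ is an edge of both graphs. Let $O$ be the number of common edges. For an integer $r\ge1$, Bonami's inequality says that the $L^{2r}$ norm of a chaos of order two is at most $2r-1$ times its $L^2$ norm (O'Donnell, 2014, Theorem 9.21). Therefore
$$(\mathrm EW_j^{2r})^{1/(2r)}\le Crn^{-2}(\mathrm EO^r)^{1/(2r)}.$$

The graphs are independent and exchangeable, and $\Gamma_k$ has degrees at most $Cnt^{d_k}$. We may therefore fix them and map the vertices of $\Gamma_1$ to those of $\Gamma_2$ by a uniform permutation. Let $r\le m/4$, and condition on the images of at most $2r-2$ vertices. At most $2r^2$ edges of $\Gamma_1$ have both ends among these vertices. Every other edge is common with conditional probability at most $Ct^{d_2}$. Expanding $O^r$ and summing over one edge at a time gives
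$$\mathrm EO^r\le\{C(r^2+n^2p)\}^r.$$
For $r>m/4$ this bound is trivial. Markov's inequality now proves (ii). ∎

### A.3 Proofs for Section 4

#### A.3.1 Exchange weights

Suppose $\chi=\chi(P)<\infty$, and put $q=\mathrm dP/\mathrm dP_0$ and $g=q-1$. For any function $f$, write $f_{ab}=f(X_a,Y_b)$. Fix $\Lambda\ge2$, let $\eta=(4\Lambda)^{-9}$, and define
$$w=q\wedge\Lambda,\qquad w^{(3)}(x,y)=\int w(x,y')\,w(x',y')\,w(x',y)\,\mathrm dP_0(x',y'),\qquad v=\frac1{w^{(3)}\vee\eta}.$$
Let $\bar q=w\,w^{(3)}v$, so that $0\le\bar q\le q$, and let $\vartheta=\|q-\bar q\|_1$. For $a\ne b$, put
$$\Phi_{ab}=\frac{w_{aa}w_{bb}w_{ab}w_{ba}}{q_{aa}q_{bb}},\qquad\omega_{ab}=\Phi_{ab}v_{aa},\qquad\lambda_{ab}=\Phi_{ab}v_{ab}-1 .$$
In this subsection and the next, $C$ may depend on $\Lambda$, whereas $c_0,c_1,C_0$ may not. All three weights are bounded by $C$.

The product of $\Phi_{ab}$ and the sample density $\prod_iq_{ii}$ is unchanged when $Y_a$ and $Y_b$ are exchanged. Hence, if $F$ is a bounded function of the sample and $F^{ab}$ is its value after this exchange,
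$$\mathrm E[\Phi_{ab}F]=\mathrm E[\Phi_{ab}F^{ab}].\tag{A.3}$$
The exchange turns $e_{aa}$ into $e_{ab}$ and leaves the ranks of all other observations fixed.

**Lemma A.1.**

(i) $\mathrm E[\lambda_{12}\mid X_1,Y_2]=\bar q_{12}-1$ and $\mathrm E[\omega_{12}\mid X_1,Y_1]=\bar q_{11}/q_{11}$.

(ii) $\mathrm E\lambda_{12}^2\le C\chi^2$ and $\mathrm E\operatorname{Var}(\omega_{12}\mid X_1,Y_1)\le C\chi^2$.

(iii) $\vartheta\le5\chi^2/\Lambda$.

(iv) If $q\le\Lambda$ and $\chi\le1/(8\Lambda)$, then $\vartheta=0$ and $|\lambda_{12}|\le C(|g_{12}|+|g_{21}|+\|g\|_1)$.

*Proof.* Part (i) follows by integration, because the denominators cancel the conditional densities.

We have $\|w-1\|_2\le\chi$ and $\|q-w\|_1\le\chi^2/\Lambda$. It follows that $\mathrm E(1-w_{11}/q_{11})^2\le\chi^2$ and
$$\|v-1\|_2\le\eta^{-1}\|w^{(3)}-1\|_2\le C\chi.$$
Thus each of $w_{11}/q_{11}$, $w_{22}/q_{22}$, $w_{12}$, $w_{21}$ and $v_{12}$ is bounded and within $C\chi$ of 1 in $L^2$. Their product is $1+\lambda_{12}$. Also, $\omega_{12}$ is a bounded function of $(X_1,Y_1)$ times $(w_{22}/q_{22})w_{12}w_{21}$. This proves (ii).

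For (iii), put $k=w\,\mathbf 1\{w^{(3)}<\eta\}$, so that $\vartheta\le\chi^2/\Lambda+\|k\|_1$. Two applications of the Cauchy–Schwarz inequality give
$$\|k\|_1^4\le\int k\,k^{(3)}\,\mathrm dP_0\le\eta\|k\|_1.$$
Thus $\|k\|_1\le(4\Lambda)^{-3}$, which suffices if $\chi\ge1/(8\Lambda)$.

Suppose $\chi\le1/(8\Lambda)$. Let $r_1(x)=\int w(x,\cdot)\,\mathrm dP_2$ and $r_2(y)=\int w(\cdot,y)\,\mathrm dP_1$; both are at most 1. The sections of $w$ have squared $L^2$ norm at most $\Lambda$. Replacing the middle factor in $w^{(3)}$ by 1 therefore shows that
$$w^{(3)}(x,y)\ge r_1(x)r_2(y)-\Lambda\chi .$$
So $k$ vanishes where $r_1,r_2\ge1/2$. By Markov's inequality, each of the events $r_1(X)<1/2$ and $r_2(Y)<1/2$ has probability at most $2\|q-w\|_1$. Since $k\le q$, we obtain $\|k\|_1\le4\chi^2/\Lambda$.

In case (iv), $w=q$ and $r_1=r_2=1$, so $q^{(3)}\ge7/8$ and $\bar q=q$. The sections of $g$ integrate to zero, whence $q^{(3)}=1+g^{(3)}$. Finally, $|g^{(3)}|\le\Lambda^2\|g\|_1$ and $\lambda_{12}=q_{12}q_{21}/q^{(3)}_{12}-1$. ∎

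#### A.3.2 A criterion for power

Fix an admissible scale $t=2^{-j}$. Let $\bar f_{ab}$ be the mean of $f_{a'b'}$ over all $(a',b')$ with $e_{a'b'}=e_{ab}$, including those with $a'=b'$.

**Lemma A.2.** There are constants $c_0\in(0,1)$ and $C$ with the following property. Let $n\ge12$, let $f$ be bounded, and put
$$\delta_f=\int f(\bar q-1)\,\mathrm dP_0,\qquad\sigma^2=\mathrm Ef_{12}^2+\frac1n\mathrm Ef_{11}^2,\qquad r=\log(2+|j-j_0|).$$
Suppose that $0<G\le\min(1,\delta_f/\sigma)$ and
$$\mathrm E|\lambda_{12}(f_{12}-\bar f_{12})|\le c_0\delta_f,\qquad\vartheta\le c_0G^2,\tag{A.4}$$
$$n\ge C\Big(\frac{r\,t^{-D/2}}{G^2}+\frac{\chi^2t^{-d_1}}{G^2}+\frac{\chi^2}{G^4}\Big).\tag{A.5}$$
Then $\mathsf T_{j_0}$ rejects with probability at least $1-\beta$.

*Proof.* By Lemma 2.1(i), $\sum_{a,b}\langle e,e_{ab}\rangle\le C_0n^2p$ for every basis vector $e$. Let $F\ge0$ and $e$ be random, and suppose both are invariant under permutations of the observations outside a set $I$ of at most four indices. Exchangeability then gives
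$$\mathrm E[F\langle e,e_{ab}\rangle]\le C_0\,p\,\mathrm EF\qquad(a\ne b,\ \ a,b\notin I).\tag{A.6}$$
We compare $W_j$ successively with
$$W'=\operatorname{avg}\langle\omega_{ab}e_{aa}-e_{ab},\,\omega_{a'b'}e_{a'a'}-e_{a'b'}\rangle,\qquad W''=\operatorname{avg}\langle\lambda_{ab}e_{ab},\,\lambda_{a'b'}e_{a'b'}\rangle .$$

**Step I: inserting the weights.** Put $\zeta=\chi/\sqrt n+1/n$. We show that
$$\mathrm E(W'-W_j)_+\le C_0\,p\vartheta+Cp\zeta.\tag{A.7}$$
Expanding the inner products gives
$$W'-W_j=\operatorname{avg}(\omega_{ab}\omega_{a'b'}-1)\langle e_{aa},e_{a'a'}\rangle+2\operatorname{avg}(1-\omega_{ab})\langle e_{aa},e_{a'b'}\rangle .$$
Let $\Omega_a=(n-3)^{-1}\sum_{b\ne a}\omega_{ab}$. Given $(X_a,Y_a)$, the summands are independent. Lemma A.1 therefore gives $\mathrm E|\Omega_a-\bar q_{aa}/q_{aa}|\le C\zeta$, and so
$$\mathrm E(\Omega_a-1)_+\le C\zeta,\qquad\mathrm E(1-\Omega_a)_+\le\vartheta+C\zeta .$$

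In the second average, the mean of $1-\omega_{ab}$ over $b\notin\{a,a',b'\}$ is at most $(1-\Omega_a)_++C/n$. By (A.6), its contribution is bounded by the right side of (A.7).

In the first average, the mean of $\omega_{ab}\omega_{a'b'}-1$ over $(b,b')$ is at most
$$\Omega_a\Omega_{a'}-1\le(\Omega_a-1)_+\Omega_{a'}+\Omega_a(\Omega_{a'}-1)_+.$$
It remains to bound $\mathrm E[(\Omega_1-1)_+\Omega_2\langle e_{11},e_{22}\rangle]$, which we do by expanding $\Omega_2$.

The inner product vanishes unless $X_2$ lies in the same cell as $X_1$. By exchangeability, the summand $\omega_{21}$ thus contributes at most $Cn^{-1}t^{d_1}\zeta$. This is at most $Cp\zeta$, since $t^{d_2}\ge1/n$.

For $b\ge3$, exchanging $Y_2$ and $Y_b$ changes $\Omega_1$ by at most $C/n$. By (A.3) and (A.6),
$$\mathrm E[(\Omega_1-1)_+\,\omega_{2b}\langle e_{11},e_{22}\rangle]\le C\,\mathrm E[\{(\Omega_1-1)_++1/n\}\langle e_{11},e_{2b}\rangle]\le Cp\zeta .$$
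This proves (A.7).

**Step II: passing to mismatched pairs.** We show that
$$\mathrm E(W'-W'')^2\le C(p/n^2+p^2\chi^2/n).\tag{A.8}$$
For the $i$th pair $\{a,b\}$, put
$$F_i=e_{ab}+e_{ba},\qquad\Xi_i'=\omega_{ab}e_{aa}+\omega_{ba}e_{bb}-F_i,\qquad\Xi_i''=\lambda_{ab}e_{ab}+\lambda_{ba}e_{ba},$$
and let $L_i=|\lambda_{ab}|+|\lambda_{ba}|$. Given $\mathcal G$, these quantities are independent across $i$.

The exchange within a pair preserves $\mathcal G$-measurable variables, so (A.3) holds for it conditionally on $\mathcal G$. This has two consequences. First,
$$\mathrm E[\Xi_i'\mid\mathcal G]=\mathrm E[\Xi_i''\mid\mathcal G]=:\mu_i.$$
Second, let $\Xi_i$ be either $\Xi'_i$ or $\Xi''_i$. With absolute values taken coordinatewise, $|\Xi_i|\le C\Phi_{ab}(e_{aa}+e_{bb})+CF_i$. Since $\Phi_{ab}^2\le C\Phi_{ab}$, every fixed nonnegative vector $z$ satisfies
$$\mathrm E[\langle|\Xi_i|,z\rangle^2\mid\mathcal G]\le C\,\mathrm E[\langle F_i,z\rangle^2\mid\mathcal G].\tag{A.9}$$

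By the first consequence, the two versions of $S=\sum_{i\ne l}\langle\Xi_i,\Xi_l\rangle$ have the same conditional mean. For either version, the Hoeffding decomposition gives
$$\operatorname{Var}(S\mid\mathcal G)\le2\sum_{i\ne l}\mathrm E[\langle\Xi_i,\Xi_l\rangle^2\mid\mathcal G]+4\sum_i\mathrm E\Big[\Big\langle\Xi_i,\sum_{l\ne i}\mu_l\Big\rangle^2\,\Big|\,\mathcal G\Big].$$
Put $K_{il}=\langle F_i,F_l\rangle\le4$. Apply (A.9) twice to the first sum and once to the second. Using $|\mu_l|\le\mathrm E[L_lF_l\mid\mathcal G]$ and Jensen's inequality, we obtain
$$\mathrm E\operatorname{Var}(S\mid\mathcal G)\le C\sum_{i\ne l}\mathrm EK_{il}+C\sum_i\mathrm E\Big(\sum_{l\ne i}L_lK_{il}\Big)^2 .$$
The last square is at most $\sum_{l,l'\ne i}L_l^2K_{il}K_{il'}$. For distinct $i,l,l'$, (A.6) gives
$$\mathrm EK_{il}\le Cp,\qquad\mathrm E[L_l^2K_{il}K_{il'}]\le Cp\,\mathrm E[L_l^2K_{il}]\le Cp^2\chi^2 .$$
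The terms with $l=l'$ are at most $CK_{il}$. Hence $\mathrm E\operatorname{Var}(S\mid\mathcal G)\le C(n^2p+n^3p^2\chi^2)$. Now (A.8) follows from (A.2) and Jensen's inequality.

**Step III: a lower bound for $W''$.** Put $V=\sum_{a\ne b}\lambda_{ab}e_{ab}$. Then $(n)_4W''=\|V\|^2-V_0$, where $V_0$ collects the terms in which $\{a,b\}$ meets $\{a',b'\}$. For fixed $(a,b)$, at most $Cn(t^{d_1}+t^{d_2})$ such $(a',b')$ have $e_{a'b'}=e_{ab}$. Using $2|\lambda\lambda'|\le\lambda^2+\lambda'^2$, we get
$$\mathrm E|V_0|/(n)_4\le Cp\,\chi^2t^{-d_1}/n.\tag{A.10}$$

Each pair of cells corresponds to at least $c_1n^2p$ index pairs. The Cauchy–Schwarz inequality therefore gives
$$\Big(\sum_{a\ne b}\lambda_{ab}\bar f_{ab}\Big)^2\le\frac{\|V\|^2}{c_1n^2p}\sum_{a,b}\bar f_{ab}^2\le\frac{\|V\|^2}{c_1n^2p}\sum_{a,b}f_{ab}^2 .$$
The last sum has mean at most $n^2\sigma^2$.

The average of $\lambda_{ab}f_{ab}$ over $a\ne b$ is a U-statistic that does not involve ranks. It has mean $\delta_f$, by Lemma A.1(i), and variance at most $C\sigma^2/n$. By (A.4), (A.5) and the inequalities of Chebyshev and Markov, with probability at least $1-\beta/2$ we have both
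$$\sum_{a\ne b}\lambda_{ab}\bar f_{ab}\ge n(n-1)\delta_f/2\quad\text{and}\quad\sum_{a,b}f_{ab}^2\le6n^2\sigma^2/\beta.$$
On this event, $\|V\|^2/(n)_4\ge c_1\beta pG^2/24$.

**Step IV: conclusion.** By (A.7), (A.8) and (A.10), we have $W_j\ge\|V\|^2/(n)_4-R$, where $R\ge0$ and
$$\mathrm ER\le C_0\,p\vartheta+Cp\Big(\frac{t^{-D/2}}n+\frac{\chi^2t^{-d_1}}n+\frac\chi{\sqrt n}\Big).$$
Choose $c_0$ small in terms of $\beta,c_1,C_0$, and then choose the constant in (A.5) large. Markov's inequality gives $W_j\ge c_1\beta pG^2/48$ with probability at least $1-\beta$.

Since $G\le1$, (A.5) implies $r/n\le t^{D/2}$. By Proposition 3.1(ii), the critical value at scale $j$ is then at most $Cp\,rt^{-D/2}/n$. This is less than $c_1\beta pG^2/48$ when the constant in (A.5) is large enough. ∎

#### A.3.3 Proofs of Theorem 4.1 and Proposition 4.1

Apply Lemma 2.1(ii) to both samples. Let $f^\circ_{ab}$ be the value of $f$ at the two points $z_A$ attached to the cells of $X_a$ and $Y_b$. Suppose $f$ is $h^{-1}$-Lipschitz, and that either $f$ vanishes outside $B_{d_1}\times B_{d_2}$ or the data lie in that set. Then $f_{ab}=f(\tilde X_a,\tilde Y_b)$. Averaging over pairs of cells fixes $f^\circ$ and contracts the $\ell^1$ norm. So the lemma gives, for every data set,
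$$\frac1n\sum_a|f_{aa}-f_{aa}^\circ|+\frac1{n^2}\sum_{a,b}\big(|f_{ab}-f^\circ_{ab}|+|f_{ab}-\bar f_{ab}|\big)\le Ct/h.\tag{A.11}$$

*Proof of Theorem 4.1.* Let $f\in\mathcal F_h$ attain $\delta=\delta_h(P)\in[\rho,2]$, and take $\Lambda=80\kappa^2/c_0$. Lemma A.1(iii) gives $\vartheta\le c_0\delta^2/16$. Hence $\delta_f\ge\delta-\vartheta\ge\delta/2$. Since $\sigma^2\le2$, we may take $G=\delta/4$, and the second condition in (A.4) holds.

Since $|f-\bar f|\le2$, the Cauchy–Schwarz inequality and (A.11) give
$$\mathrm E|\lambda_{12}(f_{12}-\bar f_{12})|\le C\chi\sqrt{t/h}\le C\kappa\delta\sqrt{t/h}.$$
Let $t$ be the largest power of two below $ch$, with $c$ small. Then the first condition in (A.4) holds, and $r\lesssim\ell(j_0,h)$. As $\chi\le4\kappa G$, the assumed bound on $n$ implies (A.5) and the admissibility of $j$. Lemma A.2 completes the proof. ∎

*Proof of Proposition 4.1.* Put $U=n^{-1}\sum_ae_{aa}-n^{-2}\sum_{a,b}e_{ab}$, so that $|W_j-\|U\|^2|\le C/n$. Take $t\asymp ch\rho$, and let $f$ attain $\delta_h(P)$. By Chebyshev's inequality,
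$$n^{-1}\sum_af_{aa}-n^{-2}\sum_{a,b}f_{ab}\ge\rho/2$$
with probability at least $1-\beta$. On this event, (A.11) shows that $U$ has $\ell^1$ norm at least $\rho/4$. It has at most $C/p$ coordinates, so $W_j\ge cp\rho^2-C/n$.

The critical value is at most $C/n$, because $\log(1+j)\lesssim t^{-D/2}\le\sqrt n$. This proves the first claim. Every dependent $P$ has $\delta_1(P)>0$ after rescaling, which gives the second. ∎

#### A.3.4 Proof of Theorem 4.2

Write $d=d_1$, $\epsilon=n^{-1/d}$ and $\tau=\epsilon/(8K)$. Let $N_i\in\{n_R,n_R+1\}$ be the number of grid points on ray $i$.

**Step I: the marginal of $X$.** Let $V_i$ be the closed spherical Voronoi cell of $\theta_i$. Join $i$ and $l$ when $V_i\cap V_l\ne\emptyset$. By Assumption 2.1, this connected graph has bounded degree.

For each edge choose $\theta\in V_i\cap V_l$, and put $z_{il}=\theta/(\theta^\top\theta_i)$. For large $n$, $\|z_{il}\|\le2$. Moreover $z_{il}^\top\theta_k\le1$ for all $k$, with equality for $k=i$ and $k=l$.

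For each $i$ choose a unit vector $v_i\perp\theta_i$. Then $(\theta_i\pm\tau v_i)^\top\theta_i=1$, while for $k\ne i$,
$$(\theta_i\pm\tau v_i)^\top\theta_k\le1-\tfrac12\|\theta_i-\theta_k\|^2+\tau\|\theta_i-\theta_k\|<1 .$$

Generate $X^0$ as follows. Draw an index $I$ equal to $i$ with probability $N_i/n$. With probability $1/2$, draw a uniform neighbor $l$ of $I$ and set $X^0=z_{Il}$. Otherwise set $X^0=\theta_I+S\tau v_I$, where $S$ is an independent fair sign. The *type* of the observation records all these choices except $S$.

Let $X=X^0+\nu Z$, where $Z$ is independent and uniform on $B_d$, and $\nu\in(0,\tau/2]$ is chosen below. The law $P_1$ of $X$ is absolutely continuous.

**Step II: tight assignments.** Every grid point $u$ satisfies $u^\top X^0\le\|u\|$. Call an assignment *tight* if equality holds for all $n$ observations. The set of tight assignments depends only on the types. Let $E$ be the event that it is nonempty. We claim that
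$$\Pr(E^c)\le\exp(-cn^{1/d}/\log n).\tag{A.12}$$

We start by placing observation $a$ on ray $I_a$. The excesses $b_i=\#\{a:I_a=i\}-N_i$ must then be routed through the graph.

Let $\Theta$ be uniform on the sphere. Choose a simple path from $i$ to the cell of $\Theta$, using only cells that meet the geodesic from $\theta_i$ to $\Theta$. Let $\phi_i(e)$ be the expected signed number of crossings of the oriented edge $e$. The divergence of $\phi_i$ is the unit mass at $i$ minus a probability vector that does not depend on $i$. Since $\sum_ib_i=0$, the flow
$$\phi(e)=\sum_ib_i\phi_i(e)=\sum_a\{\phi_{I_a}(e)-\mathrm E\phi_I(e)\}$$
has divergence $b$.

Let $l$ be an endpoint of $e$, and let $\gamma_i$ be the angle between $\theta_i$ and $\theta_l$. The initial direction of the geodesic is uniform on a $(d-2)$-dimensional sphere, and $V_l$ lies within $K\epsilon$ of $\theta_l$. Hence
$$|\phi_i(e)|\le C\Big(\frac\epsilon{\epsilon+\sin\gamma_i}\Big)^{d-2}.$$
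At most $C(1+k)^{d-2}$ directions have $\min(\gamma_i,\pi-\gamma_i)\in[k\epsilon,(k+1)\epsilon)$. As $d\ge3$, it follows that
$$\operatorname{Var}\phi(e)\le Cn_R\sum_{0\le k\le C/\epsilon}(1+k)^{-(d-2)}\le Cn_R\log n .$$

For every oriented edge $(i,l)$, the number of observations of type $(i,l)$ is binomial with mean at least $2c'n_R$, for some $c'>0$. Apply the inequalities of Bernstein and Chernoff and take a union bound over the $O(n)$ edges. Outside an event whose probability is bounded as in (A.12), every $|\phi(e)|$ is at most $c'n_R$ and every such count is at least $c'n_R$.

Take these counts as capacities. The flow $\phi$ respects them, so the integrality theorem for network flows gives an integer flow with divergence $b$ that also respects them. Move the prescribed number of observations of type $(i,l)$ from ray $i$ to ray $l$. Each ray $i$ now has $N_i$ observations, and the resulting assignment is tight. This proves (A.12).

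On $E$, the optimal assignments of the $X_a^0$ are exactly the tight ones. There are finitely many possible samples $(X_a^0)$. So, for $\nu$ small enough, every optimal assignment of the $X_a$ is also optimal for the $X_a^0$. On $E$, the ranks of the $X_a$ therefore form the tight assignment that maximizes $\sum_aZ_a^\top u_a$. They do not depend on the signs $S_a$.

**Step III: the alternative.** Fix $i$ and a point $z=z_{kl}$. One of the indices $k,l$ differs from $i$; say it is $l$. Then $z^\top(\theta_l-\theta_i)\ge0$, so $\|z-\theta_i\|\ge\|\theta_l-\theta_i\|/2\ge4\tau$.

On the support of $P_1$, let $f_1=\pm1$ on the balls around $\theta_i\pm\tau v_i$, and $f_1=0$ elsewhere. Its three level sets are at mutual distance at least $\tau$. Let $P_2$ be uniform on two fixed, separated balls of equal size in $\frac12B_{d_2}$, and let $f_2=\pm1$ on them. Define
$$\mathrm dP=\{1+2\rho f_1(x)f_2(y)\}\,\mathrm dP_0 .$$

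Divide $X$ by 8, which does not affect its ranks. If $h\le c\epsilon$, then $f_1f_2$ extends to a member of $\mathcal F_h$, by Lipschitz extension and truncation. Thus $\delta_h(P)\ge\rho$ and $\chi(P)=\sqrt2\rho$, so $P\in\mathcal A(\rho,h)$.

Averaging over the signs shows that the $Y_a$ are independent of the types and of the $Z_a$. Replacing every $S_a$ by a fresh fair sign therefore produces a sample from $P_0$. On $E$, this sample has the same $X$-ranks and the same $Y_a$ as the original. The theorem follows from (A.12). ∎

#### A.3.5 Proof of Proposition 4.2

Let $P_k$ be uniform on a cube inscribed in $\frac12B_{d_k}$. Divide this cube into $M_k\asymp h^{-d_k}$ congruent subcubes whose side is a large multiple of $h$. On each subcube place a rescaled copy $\phi_{k,i}$ of a fixed smooth function that is supported in the interior, is bounded by 1, and has mean 0 and mean square $1/2$. For $\xi\in\{\pm1\}^{M_1\times M_2}$, put
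$$f_\xi(x,y)=\sum_{i,l}\xi_{il}\,\phi_{1,i}(x)\phi_{2,l}(y),\qquad\mathrm dP_\xi=(1+4\rho f_\xi)\,\mathrm dP_0 .$$
Then $f_\xi\in\mathcal F_h$, $\delta_h(P_\xi)\ge\rho$ and $\chi(P_\xi)=2\rho$.

Give $\xi$ the uniform prior, and let $\mathcal L$ be the likelihood ratio of the data available to the test. The average power is at most $\alpha+(\mathrm E_0\mathcal L^2-1)^{1/2}$. Below, primes denote independent copies.

(i) We have
$$\mathrm E_0\mathcal L^2=\mathrm E\Big(1+\frac{4\rho^2\langle\xi,\xi'\rangle}{M_1M_2}\Big)^n\le\exp\Big(\frac{8n^2\rho^4}{M_1M_2}\Big),$$
which is close to 1 when $n/n_*$ is small.

(ii) Let $X_{(k)}$ be the observation assigned to the $k$th grid point. Let $i_k$ be its subcube and $Y_{(k)}$ its companion. Under all hypotheses, the assignment is uniform and independent of $(X_{(k)},Y_{(k)})_k$. So $\mathcal L$ is the likelihood ratio of $(Y_{(k)})_k$. Writing $\xi_i$ for the $i$th row of $\xi$,
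$$\mathrm E_0\mathcal L^2=\mathrm E\prod_{k=1}^n\Big\{1+\frac{8\rho^2}{M_2}\,\phi_{1,i_k}(X_{(k)})\,\phi_{1,i_k'}(X'_{(k)})\,\langle\xi_{i_k},\xi'_{i'_k}\rangle\Big\}.$$

Call a matching of the indices $k$ *realized* by a sample if $i_k=i_l$ for each of its edges $kl$. We need two facts.

First, the expected number of realized matchings with $r$ edges is at most $\{n^2/(2M_1)\}^r/r!$. This follows by counting matchings of the observations themselves.

Second, a fixed matching $k_1l_1,\dots,k_rl_r$ is realized with probability at most $(n/M_1)^r$. Indeed, there are at most $n^r$ choices for the observations assigned to $l_1,\dots,l_r$. Deleting these observations and grid points leaves an optimal assignment, which is almost surely unique. So $i_{k_1},\dots,i_{k_r}$ are determined by the remaining observations. The deleted observations fall in those subcubes with probability $M_1^{-r}$.

Now expand the product over subsets $S$ of indices. Given both samples, the mean of $\prod_{k\in S}\langle\xi_{i_k},\xi'_{i'_k}\rangle$ counts the colorings of $S$ by $M_2$ colors in which each color occurs an even number of times in each subcube, for both samples. Such a coloring is constant on the cycles of $\pi\cup\pi'$, for some perfect matchings $\pi,\pi'$ of $S$ realized by the respective samples. For fixed $\pi$ with $r$ edges, induction on $r$ gives
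$$\sum_{\pi'}M_2^{\#\text{cycles of }\pi\cup\pi'}=M_2(M_2+2)\cdots(M_2+2r-2),$$
where the sum is over all perfect matchings of $S$. Apply the first fact to $\pi$ and the second to $\pi'$. With $x=64n^3\rho^4/(M_1M_2)^2<1$, we obtain
$$\mathrm E_0\mathcal L^2\le\sum_{r\ge0}\frac{x^r}{r!}\prod_{i=0}^{r-1}\Big(\frac{M_2}2+i\Big)=(1-x)^{-M_2/2}.$$
This is close to 1 when $n^3\rho^4/(M_1^2M_2)\asymp n^3h^{d_1}/n_*^2$ is small. ∎

#### A.3.6 Proof of Theorem 4.3

Theorem 4.1, with $j_0=\lceil\log_2(1/h)\rceil$, gives the upper bound on $n_{\rm rank}$. Proposition 4.2(i) gives $n_{\rm rank}\ge n_{\rm all}\gtrsim n_*$. If $d_1=d_2$, then $n_*\ge h^{-d_1}$. In all remaining cases $d_1\ge3$, and Theorem 4.2 gives $n_{\rm rank}\gtrsim h^{-d_1}$.

To bound $n_{\rm all}$ from above, partition $B_{d_k}$ into $M_k\asymp h^{-d_k}$ bins of diameter at most $h/(4\kappa)$, and use its complement as one more bin. Every $f\in\mathcal F_h$ is within $1/(2\kappa)$ of a function that is bounded by 1 and constant on products of bins. So, for $P\in\mathcal A(\rho,h)$, the binned law is at $\ell^1$ distance at least $\delta_h-\chi/(2\kappa)\ge\rho/2$ from the product of its marginals. It is then at distance at least $\rho/6$ from every product law.

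Diakonikolas and Kane (2016) show that, on an $M_1\times M_2$ table with $M_1\ge M_2$,
$$O\big(\sqrt{M_1M_2}\,\varepsilon^{-2}+M_1^{2/3}M_2^{1/3}\varepsilon^{-4/3}\big)$$
observations distinguish product laws from laws at $\ell^1$ distance $\varepsilon$ from all of them, with error probability at most $1/3$. Repetition gives error probabilities $\alpha$ and $\beta$. This proves the bound on $n_{\rm all}$. When the marginals are known, their Proposition 2.7 on testing a fully specified law needs only the first term.

Finally, put $R=h^{-d_1}/n_*=(\rho^4/h^{d_1-d_2})^{1/2}$. We have shown that
$$(1+R)^{2/3}\lesssim n_{\rm rank}/n_{\rm all}\lesssim1+R.\qquad∎$$

#### A.3.7 Proof of Theorem 4.4

Extend $q$ to $\mathbb R^D$ with the same Hölder constant and with values in $[0,\Lambda]$, where $\Lambda=2+3L$.

(i) Suppose first that $\chi>1/(8\Lambda)$. A Lipschitz approximation of $g/\Lambda$, multiplied by a cutoff, shows that $\delta_{h_1}(P)\ge\rho_1$ for constants $h_1,\rho_1>0$. Since $\chi\le\Lambda$, we have $P\in\mathcal A(\rho,\rho^{1/s})$ for a constant $\kappa$ and all small $\rho$. Theorem 4.1 applies.

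From now on let $\chi\le1/(8\Lambda)$. By Lemma A.1(iv), $\vartheta=0$. Also $\sigma^2\le(1+\Lambda)\|f\|_2^2$ for every $f$. We verify the other conditions of Lemma A.2.

*The case $s\le1/2$.* Take $f=g$, so that $\delta_f=\chi^2$ and we may take $G\asymp\chi\ge\rho$. Averaging over pairs of cells is an orthogonal projection, and $x\mapsto x^{2s}$ is concave. Lemma 2.1 therefore gives
$$n^{-2}\sum_{a,b}(f_{ab}-\bar f_{ab})^2\le n^{-2}\sum_{a,b}(f_{ab}-f^\circ_{ab})^2\le Ct^{2s}.$$
The expectation in (A.4) is thus at most $C\chi t^s$. With $t\asymp c\rho^{1/s}$, the scale is admissible and (A.4) and (A.5) hold.

*The case $s>1/2$.* We first select the amplitude that carries the dependence. Let $\gamma=1/s-1$ if $s<1$, and $\gamma=1/(D+2)$ if $s=1$. Put
$$H(A)=\int|g|\,\mathbf 1\{|g|>A\}\,\mathrm dP_0.$$
Choose $A\in(0,\Lambda]$ at which $A^\gamma H(A)$ is at least half its supremum, and write $H=H(A)$. Then
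$$H(A')\le2H(A/A')^\gamma\ \text{ for all }A'>0,\qquad\chi^2=\int_0^\Lambda H(A')\,\mathrm dA'\lesssim HA^\gamma .$$
Taking $A'=\|g\|_1/2$ gives $HA^\gamma\gtrsim\|g\|_1^{1+\gamma}$. Since $H\le\|g\|_1$, it follows that $A\gtrsim\|g\|_1$. With $B=A/\rho$, we thus have
$$1\lesssim B\lesssim1/\rho,\qquad H\gtrsim\rho B^{-\gamma}.$$

Let $b=\{A/(2L)\}^{1/s}$ and
$$f(z)=\Big(1-\frac{\operatorname{dist}(z,\{g>A\})}b\Big)_+-\Big(1-\frac{\operatorname{dist}(z,\{g<-A\})}b\Big)_+ .$$
This function satisfies $fg\ge0$, equals the sign of $g$ where $|g|>A$, and vanishes where $|g|\le A/2$. Hence $\delta_f\ge H$ and $\sigma^2\lesssim H(A/2)/A\lesssim H/A$. We may take $G^2\asymp AH$, so that
$$G^2\gtrsim\rho^2B^{1-\gamma},\qquad\chi^2/G^2\lesssim(\rho B)^{\gamma-1}.\tag{A.13}$$

Let $M\ge1$. In Lemma A.1(iv), split $|g_{12}|$ and $|g_{21}|$ at the level $MA$. Using (A.11) and $|f-\bar f|\le2$, we obtain
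$$\mathrm E|\lambda_{12}(f_{12}-\bar f_{12})|\lesssim MAt/b+H(MA)\lesssim MA^{1-1/s}t+M^{-\gamma}H .$$
For a large constant $M$, (A.4) thus holds when $t\le cHA^{1/s-1}$. We may therefore take $t\asymp c\rho^{1/s}$ if $s<1$, and $t\asymp c\rho B^{-\gamma}$ if $s=1$.

It remains to check (A.5). Write $\ell=\ell(j_0,\rho^{1/s})$. By (A.13), the third term in (A.5) is $O(\rho^{-3})$, and $3\le2+D/(2s)$.

If $s<1$, the first two terms are $O(\ell\rho^{-2-D/(2s)})$ and $O(\rho^{-(d_1+2s-1)/s})$.

If $s=1$, then $r\lesssim\ell B^{1/2}$. The first term is $O(r\rho^{-2-D/2}B^{-1/2})=O(\ell\rho^{-2-D/2})$. The second is $O(\rho^{-d_1-1}B^{\gamma(d_1+1)-1})=O(\rho^{-d_1-1})$.

In both cases $t^{-d_1}\lesssim\rho^{-(d_1+2s-1)/s}$, so the scale is admissible. This proves (i).

(ii) In Sections A.3.4 and A.3.5, $q-1$ is a member of $\mathcal F_h$ multiplied by at most $4\rho$. Its Hölder constant is therefore at most $8\rho h^{-s}$. Also $\|q-1\|_1\ge\rho$, and the marginals have the required supports. Take $h=(8\rho/L)^{1/s}$.

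(iii) The first claim follows from (i) and (ii), because $d_1+(2s-1)_+\le2s+D/2$ is equivalent to $d_1-d_2\le\min(4s,2)$.

For the second, averaging $q$ over products of bins of diameter $h=c\rho^{1/s}$ changes it by at most $\rho/2$. The argument of Section A.3.6 then gives $n_{\rm all}\lesssim n_*+n_*^{2/3}h^{-d_1/3}$. When $d_1-d_2>4s$ this is $o(h^{-d_1})$, and (ii) completes the proof. ∎
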